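# Implicit Regularization of Federated Learning Under Event-Triggered Broadcasts and Gaussian Label Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Event triggers are added to federated learning (FL) to save messages. We show that a trigger can also decide which model is learned. We study the algorithm of He, Yi, Zhao, Johansson and Gupta on smooth overparameterized least-squares problems with Gaussian label noise. The step size is of order $t^{-v}$ with $0<v\le 1/2$, the server threshold is $c$ times the step size, and the device thresholds decay sufficiently faster. Almost every bounded run that accumulates only at regular zero-loss models follows a gradient flow on the zero-loss manifold and approaches the critical set of its potential. This potential is $\mathbb E(\|g\|^2-c^2)_+$, where $g$ is the aggregated stochastic gradient. It equals the server's broadcast probability integrated over all larger thresholds. The condition on the run holds with high probability for small steps and initialization near a trapping region of the flow. At $c=0$ the potential is proportional to the trace of the Hessian. As $c\to\infty$, its minimizers on compact sets approach those of the largest minibatch Hessian eigenvalue. For $v<1/2$ we prove asymptotic normality, conditionally on convergence to a nondegenerate local minimizer of the potential. In a two-device example, the learned predictor is sparse up to a critical threshold and dense above it.

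**Index Terms**—Federated learning, event-triggered communication, implicit regularization, overparameterization, stochastic approximation.

## I. INTRODUCTION

In federated learning, a server and $n$ devices train a common model $w\in\mathbb R^m$ without pooling their data. Suppose that $k$ samples are split into sets $\mathcal I_1,\dots,\mathcal I_n$ of equal size, and let $\ell_i(w)$ be the prediction error on sample $i$. The training problem is

$$\min_{w\in\mathbb R^m} f(w)=\frac1n\sum_{j=1}^n f_j(w),\qquad f_j(w)=\frac n{2k}\sum_{i\in\mathcal I_j}\ell_i(w)^2. \tag{1}$$

He et al. [1] proposed an event-triggered FL algorithm (ETFL) based on stochastic gradient descent (SGD). Its distinctive feature is that the server has a trigger as well as the devices. If the aggregated model is close to the last broadcast, the server stays silent and the devices restart from that broadcast. Small updates are therefore lost. For a unique minimizer, and thresholds that vanish sufficiently fast relative to the step size, [1] shows that the usual asymptotics of SGD survive.

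The neural network experiment in [1] suggests a different regime. Its threshold stays between 6 and 13 times the step size throughout training. Moreover, an overparameterized model typically has a continuum of minimizers, which predict differently on new data. This raises the question studied here: *when many models fit the data and the server skips a positive fraction of its broadcasts, which model does ETFL learn?*

### A. Related Work

Analyses of event-triggered and lazy SGD bound the loss, the distance to a unique optimum, or the gradient norm [1]–[5]. The recent bounds of [5], for instance, cover nonconvex losses and both constant and decaying thresholds. Such criteria cannot distinguish two global minimizers.

Selection among minimizers is better understood without triggers. SGD with label noise and small steps reduces the trace of the Hessian [6]–[8]. Li, Wang and Arora [8] derived the limiting gradient flow on the manifold of minimizers from a theorem of Katzenberger [9]. Their result is the closest to ours, and we take from [8], [9] the idea of following a coordinate that the mean dynamics leave unchanged. The approach has been extended to local SGD [10], smooth noise injection [11], and Adam [12]. These limit theorems concern a finite rescaled time interval as a constant step size tends to zero. Dereich and Kassing [13] proved central limit theorems in the directions normal to a manifold of minimizers, for averaged iterates and square-summable steps.

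Other mechanisms are known to penalize the largest Hessian eigenvalue, including large steps [7], normalized gradient descent [14], and sharpness-aware minimization [15]. The curvature penalty caused by random, unbiased masking of federated updates is studied in [16]. The separate effects of clipping on the drift and the noise of SGD are computed for least squares in [17]. We know of no earlier result that identifies the regularizer induced by an event trigger.

### B. Contributions

A triggered update is biased and is discontinuous in the data, so it is not evident that its slow motion minimizes anything. We work with smooth prediction errors, Gaussian label noise, a server threshold proportional to the step size, and smaller device thresholds (Assumptions II.1–II.3). In this setting:

- We identify the implicit regularizer of ETFL as an integral of its broadcast probability. The Hessian trace of [6]–[8] is the case of zero threshold.
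- We prove that almost every bounded run accumulating only on the regular zero-loss manifold approaches the critical set of this regularizer. This is an infinite-horizon statement about a single run. We also give initial conditions under which its hypothesis holds with high probability.
- For step exponents $v<1/2$, we prove a central limit theorem at nondegenerate local minimizers of the regularizer, jointly in the normal and tangent directions.
- We solve an example in which raising the threshold destroys the sparsity of the learned predictor.

### C. Notations and Paper Outline

*Notations:* $\|\cdot\|$ is the Euclidean or operator norm, $x_+=\max\{x,0\}$, and $D$ denotes the derivative. The sigma algebra $\mathcal F_t$ is generated by the first $t$ rounds, $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$, and $\Delta x_t=x_{t+1}-x_t$. The positive constants $C$, $C_p$ and $\lambda$ may change from line to line.

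*Paper outline:* Section II states the main results, Section III presents the example, and Section IV concludes. Full proofs are in the Appendix.

## II. MAIN RESULTS

### A. Event-Triggered FL Algorithm

Algorithm 1 is the algorithm of [1]. We write $b_t$ for the last broadcast model and $\hat w_j$ for the last upload of device $j$.

> **Algorithm 1** ETFL [1]
>
> Start from a deterministic $b_0=w_a(0)$. For $t=0,1,\dots$:
> 1. Device $j$ computes $w_j(t+1)=b_t-\eta_tg_j(b_t)$ with a fresh stochastic gradient $g_j$.
> 2. If $t=0$ or $\|w_j(t+1)-\hat w_j\|>\mu_j(t+1)$, it uploads, and $\hat w_j\leftarrow w_j(t+1)$.
> 3. The server forms $w_a(t+1)=\frac1n\sum_j\hat w_j$.
> 4. If $\|w_a(t+1)-b_t\|>\mu_a(t+1)$, it broadcasts $b_{t+1}=w_a(t+1)$. Otherwise $b_{t+1}=b_t$.

Let $B\le k/n$ be the local batch size. Put $r_i=\ell_i/\sqrt{nB}$, let $J(w)\in\mathbb R^{k\times m}$ be the Jacobian of $r=(r_1,\dots,r_k)$, and set

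$$K=JJ^\top,\qquad \mathcal U=\{w:K(w)\succ0\},\qquad \Gamma=\{w\in\mathcal U:r(w)=0\}.$$

**Assumption II.1:** The functions $\ell_i$ are $C^\infty$, $k<m$, and $\Gamma\neq\emptyset$.

Thus $\Gamma$, the set of regular zero-loss models, is a manifold of dimension $m-k$. Its tangent projector is $P=I-J^\top K^{-1}J$. We write $\operatorname{grad}=P\nabla$ for the gradient on $\Gamma$, and $\pi$ for the nearest-point projection, defined near $\Gamma$.

**Assumption II.2:** In each round, device $j$ draws a uniform $B$-element subset of $\mathcal I_j$ and perturbs each label by fresh $N(0,\sigma_0^2)$ noise, with $\sigma_0>0$. All draws are independent.

Let $\Pi_j$ be the diagonal zero-one matrix of the batch, $\Pi=\sum_j\Pi_j$, and $\sigma=\sigma_0/\sqrt{nB}$. The minibatch gradients and their average are

$$g_j=nJ^\top\Pi_j(r+\sigma\xi),\qquad g=J^\top\Pi(r+\sigma\xi),\qquad \xi\sim N(0,I_k).$$

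**Assumption II.3:** For constants $\kappa>0$, $t_1\ge1$, $0<v\le1/2$ and $c,C_\mu\ge0$,

$$\eta_t=\kappa(t+t_1)^{-v},\qquad \mu_a(t+1)=c\,\eta_t,\qquad 0\le\mu_j(t+1)\le C_\mu\eta_t^{1+2/B}.$$

*Remark II.1:* The local data may be arbitrarily heterogeneous, and the device thresholds need not be coordinated. For $B\ge4$, device thresholds of order $\eta_t^{3/2}$ are allowed, which includes the range $o(\eta_t^{3/2})$ of [1, Theorem II.3].

### B. The Implicit Regularizer

For $w\in\mathcal U$, define

$$Z(w)=\sigma^2\xi^\top\Pi K(w)\Pi\xi,\qquad p_c(w)=\mathbb P\{Z(w)>c^2\}.$$

On $\Gamma$ we have $Z=\|g\|^2$, so $p_c$ is the probability of a broadcast when all devices upload. The regularizer is

$$R_c(w)=\mathbb E\,(Z(w)-c^2)_+=\int_c^\infty 2s\,p_s(w)\,ds. \tag{2}$$

To connect it with the algorithm, define for $u\in\mathbb R^k$

$$e(w,u)=\Pi(u+\sigma\xi)\,\mathbf 1\{\|J(w)^\top\Pi(u+\sigma\xi)\|>c\}.$$

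Let $\psi=\mathbb Ee$, $M=\mathbb Eee^\top$, and $A(w)=\mathbb E[\Pi\xi\xi^\top\Pi\,\mathbf 1\{Z(w)>c^2\}]$.

**Proposition II.1:** Under Assumptions II.1–II.2, the functions $\psi$, $M$, $p_c$ and $R_c$ are $C^\infty$ for $w\in\mathcal U$. Moreover $A\succ0$, $\psi(w,0)=0$, and

$$D_u\psi(w,0)=A,\qquad M(w,0)=\sigma^2A,\qquad \nabla R_c=\sigma^2\sum_{i,l}A_{il}\nabla K_{il}. \tag{3}$$

*Proof:* See Appendix A. □

The same matrix $A$ gives the restoring force, the noise covariance, and the derivative of $R_c$. The results below rest on this fact. First we describe what $R_c$ measures.

**Proposition II.2:** Under Assumptions II.1–II.2, the following hold on $\Gamma$.

1. $R_0=\sigma^2\operatorname{tr}\nabla^2f$.
2. If $nB=k$, then $R_c=\mathbb E(\sigma^2\sum_i\lambda_i\xi_i^2-c^2)_+$, where $\lambda_i$ are the nonzero eigenvalues of $\nabla^2f$. For $c>0$ it is a strictly convex function of $K$.
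3. Let $\Lambda(w)=\max_\Pi\lambda_{\max}(J^\top\Pi J)$ be the largest eigenvalue of any aggregated minibatch Hessian. Uniformly on compact sets,
$$\lim_{c\to\infty}c^{-2}\log R_c=-\frac1{2\sigma^2\Lambda}.$$
Hence minimizers of $R_c$ over a fixed compact set accumulate only at minimizers of $\Lambda$ over that set.
4. Let $c>0$ and $\alpha=p_c(w)$. Let $\operatorname{CVaR}_\alpha(Z)$ be the mean of the largest $\alpha$-fraction of $Z$. With $\alpha$ held fixed, its gradient at $w$ is $\nabla R_c(w)/\alpha$.

*Proof:* See Appendix A. □

### C. Almost-Sure Convergence

Let $\varphi(\theta,y)$ be the flow on $\Gamma$ of

$$F=-\tfrac14\operatorname{grad}R_c, \tag{4}$$

and put $\theta_{t,s}=\sum_{i=t}^{s-1}\eta_i^2$. Let $\mathcal E$ be the event that $\{w_a(t)\}$ is bounded and all its limit points lie in $\Gamma$. Let $N_a(t)$ count the broadcasts, and $N_j(t)$ the uploads of device $j$, in the first $t$ rounds.

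**Theorem II.1:** Under Assumptions II.1–II.3, the following hold almost surely on $\mathcal E$.

1. For every $T>0$,
$$\lim_{t\to\infty}\ \max_{s\ge t:\ \theta_{t,s}\le T}\big\|w_a(s)-\varphi\big(\theta_{t,s},\pi(w_a(t))\big)\big\|=0.$$
2. $R_c(w_a(t))$ converges, and every limit point of $w_a(t)$ is a critical point of $R_c|_\Gamma$. If these critical points are isolated, then $w_a(t)$ converges.
3. If $w_a(t)\to w^\circ$, then $N_a(t)/t\to p_c(w^\circ)$ and $N_j(t)/t\to1$ for every $j$.

*Proof:* We construct a coordinate on $\Gamma$ that the mean update preserves up to fourth order. The identities (3) turn its second-order drift into (4), and moment bounds remove the remaining terms. See Appendix B for the full proof. □

*Remark II.2:* For $c>0$, a run converging to $w^\circ\in\Gamma$ broadcasts in a fraction $\alpha\in(0,1)$ of its rounds. By Proposition II.2, $w^\circ$ is stationary on $\Gamma$ for the mean of the largest $\alpha$-fraction of squared gradient norms. The communication rate thus acts as a risk level. We do not claim that $p_c$ itself is minimized.

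The next result shows when $\mathcal E$ occurs. A *trapping region* is a nonempty set $W=\{\phi\le0\}$, where $\phi\in C^\infty(\Gamma)$, the set $\{\phi\le1\}$ is compact, and $\langle\operatorname{grad}\phi,F\rangle<0$ wherever $\phi=0$. Every compact component of $\Gamma$ is a trapping region. So is a small ball in $\Gamma$ around a nondegenerate local minimizer of $R_c|_\Gamma$.

**Theorem II.2:** Under Assumptions II.1–II.3, every trapping region $W$ has a neighborhood $\mathcal N$ in $\mathbb R^m$ such that, with the other constants fixed,

$$\lim_{t_1\to\infty}\ \inf_{b_0\in\mathcal N}\mathbb P\{\mathcal E\text{ occurs and all limit points of }w_a(t)\text{ lie in }W\}=1.$$

*Proof:* High powers of one Lyapunov function control both the residual and the distance to $W$. See Appendix C for the full proof. □

### D. Asymptotic Distribution

**Assumption II.4:** $v<1/2$, and $w^\circ$ is a critical point of $R_c|_\Gamma$ whose Riemannian Hessian $\mathcal H$ is positive definite on the tangent space.

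All quantities in this subsection are evaluated at $w^\circ$. Define

$$\Omega_{il}=P\big(\nabla^2r_i\nabla r_l-\nabla^2r_l\nabla r_i\big).$$

This is a $k\times k$ array of tangent vectors. Products, transposes and traces of such arrays act on the indices $i,l$. Since $KA$ has positive eigenvalues, there is a unique array $G$ with

$$KAG+GAK=\Omega AK. \tag{5}$$

Define the following covariance matrices, both supported on the tangent space:

$$Q=\frac{\sigma^4}2\sum_{i,i',l,l'}A_{ii'}(K^{-1})_{ll'}\,G_{il}G_{i'l'}^\top,\qquad \Sigma=\int_0^\infty e^{-s\mathcal H/4}Qe^{-s\mathcal H/4}\,ds.$$

**Theorem II.3:** Let Assumptions II.1–II.4 hold, and suppose that $\mathbb P\{w_a(t)\to w^\circ\}>0$. Conditionally on this event,

$$\frac{w_a(t)-w^\circ}{\sqrt{\eta_t}}\ \xrightarrow{d}\ N\Big(0,\ \frac{\sigma^2}2(I-P)+\Sigma\Big).$$

Moreover, $\Sigma=0$ if and only if $\Omega=0$.

*Proof:* We couple the residual to a linear recursion, and the tangent coordinate to a slower recursion driven by products of residual and noise. See Appendix D for the full proof. □

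*Remark II.3:* By Theorems II.1–II.2, the conditioning event has probability close to one if $b_0$ is near $w^\circ$ and $t_1$ is large. On this event, $f(w_a(t))/\eta_t$ converges in distribution to $\frac{\sigma^2}4\sum_i\lambda_i\xi_i^2$, where $\lambda_i$ are the nonzero eigenvalues of $\nabla^2f(w^\circ)$. The threshold affects this limit only through the selected point, however many broadcasts are skipped.

## III. AN ANALYTICAL EXAMPLE

We now show that the threshold can change the learned predictor. Take a linear predictor with coefficients $\beta=(w_1^2,w_2^2,w_3^2)$, where subscripts now denote coordinates. Two devices hold one sample each, so $n=k=2$ and $B=1$. Let

$$\ell_1=w_1^2+\tfrac12w_3^2-2,\qquad \ell_2=w_2^2+\tfrac54w_3^2-1.$$

The predictors that fit the data are

$$\beta(s)=\big(2-\tfrac s2,\ 1-\tfrac{5s}4,\ s\big),\qquad s=w_3^2\in[0,\tfrac45].$$

**Proposition III.1:** Let Assumptions II.2–II.3 hold for this problem. There are $c^*\in(0,\infty)$ and numbers $s_c$, with

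$$s_c=0\ \text{ for }c\le c^*,\qquad 0<s_c<\tfrac45\ \text{ for }c>c^*,$$

such that the following holds. For every $b_0\in\Gamma$ with $0<s<4/5$, the probability that the learned predictor converges to $\beta(s_c)$ tends to one as $t_1\to\infty$.

*Proof:* See Appendix E. □

Up to $c^*$, ETFL learns the predictor $(2,1,0)$, as SGD does. Above $c^*$ it learns a predictor with three nonzero coefficients. The training loss tends to zero in both cases.

## IV. CONCLUSIONS AND FUTURE WORK

Under Gaussian label noise and near regular zero-loss models, a server threshold proportional to the step size gives ETFL the implicit regularizer (2). The threshold therefore affects the learned model as well as the number of broadcasts.

Our results concern squared losses, and the asymptotic savings are on the downlink only. Device thresholds proportional to the step size give the updates memory, and we do not know whether the slow motion is then a gradient flow. Non-Gaussian noise, for which the first identity in (3) can fail, and avoidance of saddle points of $R_c$ are also left open.

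## APPENDIX

### A. Proof of Propositions II.1 and II.2

*Proposition II.1.* Condition on the aggregated batch $\mathcal B$ and substitute $x=K_{\mathcal B\mathcal B}^{1/2}(u+\sigma\xi)_{\mathcal B}$. Each expectation becomes an integral, over the fixed set $\{\|x\|>c\}$, of a polynomial times a nondegenerate Gaussian density. The coefficients depend smoothly on $(w,u)$. This proves smoothness, also for the probability of the event in the definition of $e$.

Symmetry gives $\psi(w,0)=0$, and $M(w,0)=\sigma^2A$ by definition. Differentiating the Gaussian density in its mean gives

$$D_u\psi(w,0)=\sigma^{-1}\mathbb E[e(w,0)\xi^\top]=\mathbb E[\Pi\xi\xi^\top\mathbf 1\{Z>c^2\}].$$

This equals $A$ because, given $\Pi$, the vector $(I-\Pi)\xi$ is centered and independent of $\Pi\xi$.

For $x\ne0$, some batch has $\Pi x\ne0$. For this batch, $x^\top\Pi\xi\neq0$ almost surely and $\{Z>c^2\}$ has positive probability. Hence $A\succ0$. Finally, $\mathbb P\{Z=c^2\}=0$, so differentiating (2) under the expectation gives the last identity in (3). □

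*Proposition II.2.* On $\Gamma$ we have $\nabla^2f=(nB/k)J^\top J$, and $\mathbb E\Pi=(nB/k)I$. This gives 1). Rotation invariance of $\xi$ gives the formula in 2).

The map $K\mapsto(\sigma^2\xi^\top K\xi-c^2)_+$ is convex. For distinct positive definite $K,K'$ and $c>0$, scaling shows that $\sigma^2\xi^\top K\xi$ and $\sigma^2\xi^\top K'\xi$ lie on opposite sides of $c^2$ for a nonempty open set of $\xi$. The expectation is therefore strictly convex.

For 3), let $N$ be the number of possible aggregated batches. Then

$$N^{-1}\mathbb E(\sigma^2\Lambda\xi_1^2-c^2)_+\le R_c\le\mathbb E(\sigma^2\Lambda\|\xi\|^2-c^2)_+.$$

Both bounds have logarithm $-c^2/(2\sigma^2\Lambda)+O(\log c)$, uniformly on compact sets.

For 4), the formula of Rockafellar and Uryasev [18] reads

$$\operatorname{CVaR}_\alpha(Z(w))=\min_{s\ge0}\{s^2+R_s(w)/\alpha\}.$$

The minimizer is the unique solution of $p_s(w)=\alpha$. It is locally bounded in $w$ and equals $c$ at the given point. The envelope theorem gives the gradient. □

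### B. Proof of Theorem II.1

Since $\|w_a(t+1)-b_{t+1}\|\le c\eta_t$, all three theorems can be proved for $b_t$ in place of $w_a(t)$. Within one step we write $\eta=\eta_t$. Constants in one-step estimates are uniform on compact sets and do not depend on $t_1$.

*Step 1: The device triggers.* Let $r_t=r(b_t)$, and let $e_{t+1}=e(b_t,r_t)$ be computed with the draws of round $t+1$. Define $\zeta_{t+1}$ by

$$b_{t+1}=b_t-\eta J(b_t)^\top e_{t+1}+\zeta_{t+1}. \tag{6}$$

If every device uploads, then $\zeta_{t+1}=0$. In all cases, $b_{t+1}$ is within $\mu_a+\max_j\mu_j$ of $b_t-\eta g$, and $\|g-J^\top e_{t+1}\|\le c$. Thus $\|\zeta_{t+1}\|\le C\eta$.

Let $b_t$ lie in a compact subset of $\mathcal U$, and condition on $\mathcal F_t$ and the batches. The rows of $J$ are uniformly linearly independent. Silence of device $j$ therefore confines its $B$ Gaussian variables to a set of diameter at most $C\mu_j/\eta$. Consequently,

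$$\mathbb P\{\text{some device is silent}\mid\mathcal F_t\}\le C\max_j(\mu_j/\eta)^B\le C\eta^2. \tag{7}$$

In particular, $\mathbb E_t\|\zeta_{t+1}\|\le C\eta^3$ and $\mathbb E_t\|\zeta_{t+1}\|^2\le C\eta^4$.

*Step 2: A slow coordinate.* Put $h(w)=J(w)^\top\psi(w,r(w))$ and $\rho=\|r(w)\|$. The pair $(\pi,r)$ is a smooth coordinate system near $\Gamma$. By (3) and $PJ^\top=0$,

$$D\pi\,h=O(\rho^2),\qquad Dr\,h=KAr+O(\rho^2), \tag{8}$$

with $K$ and $A$ evaluated at $\pi(w)$.

We improve $\pi$ by the usual normal form construction. The matrix $KA$ is diagonalizable with positive eigenvalues. Hence the operator $(\mathcal Dq)(u)=Dq(u)KAu$ is invertible on homogeneous polynomials of any degree $d\ge1$: its eigenvalues are sums of $d$ eigenvalues of $KA$.

Suppose that $D\Phi_d\,h=q(\pi,r)+O(\rho^{d+1})$, with $q$ smooth in $\pi$ and a homogeneous polynomial of degree $d$ in $r$. By (8), the map

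$$\Phi_{d+1}=\Phi_d-(\mathcal D^{-1}q)(\pi,r)$$

satisfies $D\Phi_{d+1}h=O(\rho^{d+1})$. Start from $\Phi_2=\pi$, apply this for $d=2,3$, and set $\Phi=\pi\circ\Phi_4$. Then $\Phi$ maps a neighborhood of $\Gamma$ smoothly into $\Gamma$, and

$$\Phi=\pi+O(\rho^2),\qquad D\Phi\,h=O(\rho^4). \tag{9}$$

From now on we use the coordinates $(y,r)$ with $y=\Phi(w)$. They satisfy

$$w=y+J(y)^\top K(y)^{-1}r+O(\rho^2). \tag{10}$$

*Step 3: The second-order drift is a gradient.* At $y\in\Gamma$, define the arrays

$$S_{il}=D^2\Phi[\nabla r_i,\nabla r_l],\qquad Y_{il}=P\nabla^2r_i\nabla r_l,\qquad G=S+Y,$$

and write $G[x,u]=\sum_{i,l}x_iG_{il}u_l$. Since $D\Phi(y)=P$, Taylor's formula and (10) give

$$D\Phi(w)J(w)^\top x=G[x,K^{-1}r]+O(\|x\|\rho^2). \tag{11}$$

Insert $x=\psi(w,r)=Ar+O(\rho^2)$ and compare with (9). This gives $G[AKu,u]=0$ for all $u$, that is,

$$KAG+G^\top AK=0. \tag{12}$$

Since $S$ is symmetric, $G-G^\top=\Omega$. Thus $G$ is the solution of (5).

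Multiply (12) on the left by $K^{-1}$ and take the trace. The result is $2\operatorname{tr}(AG)=0$, so $\operatorname{tr}(AS)=-\operatorname{tr}(AY)$. Also $Y_{il}+Y_{li}=P\nabla K_{il}$. By (3),

$$\frac12\sum_{i,l}M_{il}(y,0)S_{il}=-\frac{\sigma^2}4\sum_{i,l}A_{il}P\nabla K_{il}=F(y). \tag{13}$$

*Step 4: One-step estimates.* Let $\mathcal K$ be a compact subset of the coordinate neighborhood, and let $b_t\in\mathcal K$. A smooth function evaluated at $b_{t+1}$ is always replaced by a compactly supported smooth function that agrees with it near $\mathcal K$. For any such $\Psi$, Taylor's formula and Step 1 give

$$\mathbb E_t\Delta\Psi(b_t)=-\eta D\Psi\,h+\frac{\eta^2}2\sum_{i,l}M_{il}(b_t,r_t)D^2\Psi[\nabla r_i,\nabla r_l]+O(\eta^3), \tag{14}$$

$$\mathbb E_t\|\Delta\Psi(b_t)+\eta D\Psi J^\top e_{t+1}\|^2\le C\eta^4,\qquad \mathbb E_t\|\Delta\Psi(b_t)\|^p\le C_p\eta^p. \tag{15}$$

Put $y_t=\Phi(b_t)$ and $\rho_t=\|r_t\|$. Let $\phi$ be a smooth, possibly vector-valued, function on $\Gamma$. Applying (14)–(15) to $\phi\circ\Phi$ and using (9), (11) and (13), we obtain

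$$\begin{aligned}\mathbb E_t\Delta\phi(y_t)&=\eta^2D\phi(y_t)F(y_t)+O(\eta\rho_t^4+\eta^2\rho_t+\eta^3),\\ \mathbb E_t\|\Delta\phi(y_t)\|^2&\le C(\eta^2\rho_t^2+\eta^4).\end{aligned} \tag{16}$$

*Step 5: The residual.* Let $\nu=A(y)^{1/2}r$ and $V=\|\nu\|^2$, which is comparable to $\rho^2$. By (8),

$$D\nu\,h=A^{1/2}KA^{1/2}\nu+O(\rho^2).$$

Every compact subset of $\Gamma$ therefore has a compact neighborhood $\mathcal K$ on which $\langle\nu,D\nu\,h\rangle\ge\lambda V$. Call such a set *thin*.

For integers $p\ge1$ we have the elementary inequality

$$\|X+H\|^{2p}\le\|X\|^{2p}+2p\|X\|^{2p-2}\big(\langle X,H\rangle+C_p\|H\|^2\big)+C_p\|H\|^{2p}. \tag{17}$$

Apply it to $X=\nu(b_t)$ and its increment. On a thin set, (14), (15) and Young's inequality give

$$\mathbb E_tV_{t+1}^p\le(1-\lambda\eta)V_t^p+C_p\eta^{p+1}. \tag{18}$$

Fix $t_0$ and let $\tau=\inf\{t\ge t_0:b_t\notin\mathcal K\}$. Lemma A.1 yields

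$$\mathbb E[\rho_t^{2p}\mathbf 1\{t<\tau\}]=O(\eta_t^p)\quad\text{for every }p. \tag{19}$$

By Markov's inequality and the Borel–Cantelli lemma, $\rho_t=O(\eta_t^{1/3})$ almost surely on $\{\tau=\infty\}$.

*Step 6: Conclusion.* Exhaust $\Gamma$ by compact sets. Countably many events $\{\tau=\infty\}$ then cover $\mathcal E$, so it suffices to work on one of them. There, (16) gives $\mathbb E_t\Delta y_t=\eta_t^2(F(y_t)+o(1))$.

Let $\delta_{t+1}=\mathbf 1\{t<\tau\}(\Delta y_t-\mathbb E_t\Delta y_t)$. By (16) and (19), the $L^p$ norm of $\mathbb E_t\|\delta_{t+1}\|^2$ is $O(\eta_t^3)$. For fixed $T$, Lemma A.3 and (15) therefore give

$$\mathbb E\max_{s:\ \theta_{t,s}\le T}\Big\|\sum_{i=t}^{s-1}\delta_{i+1}\Big\|^{2p}=O(\eta_t^p+\eta_t^{2p-2}).$$

For large $p$ this is summable in $t$, so these maxima tend to zero almost surely.

Apply Lemma A.2 with $\gamma_t=\eta_t^2$, whose sum diverges. As vector field, take $F\circ\pi$ times a cutoff equal to one near $\Phi(\mathcal K)$. Its trajectories starting in $\Gamma$ remain in $\Gamma$, and those tracked by $y_t$ eventually stay where the cutoff is one. Since $\|b_t-y_t\|\to0$, this proves 1).

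The function $R_c$ strictly decreases along nonconstant trajectories of $F$. By Sard's theorem, its critical values have measure zero. Lemma A.2 now gives 2), including the last claim because the limit set is connected.

Finally, suppose that $b_t\to w^\circ$. By (7) and the continuity shown in Appendix A, the conditional probability of a broadcast tends to $p_c(w^\circ)$, and that of each upload tends to one. The strong law for bounded martingale differences gives 3). □

### C. Proof of Theorem II.2

We prove an inequality that will also be used in Appendix D. Consider two cases:

- (a) $\phi$ defines a trapping region, and $\chi=\phi_+$.
- (b) $w^\circ$ is as in Assumption II.4, and $\chi(y)=\phi(y)=y-w^\circ$.

In both cases $\|\chi(y')\|\le\|\chi(y)+\phi(y')-\phi(y)\|$. Also $\langle\chi,D\phi\,F\rangle\le-\lambda\|\chi\|^2$ wherever $\|\chi\|$ is small enough.

In the coordinates $(y,r)$, put

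$$U=V^2+\|\chi(y)\|^2,\qquad\mathcal K_\delta=\{U\le\delta\}.$$

For small $\delta_0$, the set $\mathcal K_{\delta_0}$ is compact and thin. Fix the cutoffs and constants for this set, and let $2\delta\le\delta_0$.

Let $b_t\in\mathcal K_\delta$, $X=(V_t,\chi(y_t))$ and $H=(\Delta V_t,\Delta\phi(y_t))$. Then $U_{t+1}\le\|X+H\|^2$. Since $DV=O(\rho)$, (15) and (16) give $\mathbb E_t\|H\|^2\le C(\eta^2V_t+\eta^4)$. Using (16), and (18) with $p=1$, we find

$$\begin{aligned}\langle X,\mathbb E_tH\rangle+C_p\mathbb E_t\|H\|^2\le{}&-\lambda\eta V_t^2-\lambda\eta^2\|\chi\|^2\\&+C\|\chi\|(\eta V_t^2+\eta^2V_t^{1/2})+C_p(\eta^2V_t+\eta^3).\end{aligned}$$

Here $C$ does not depend on $p$. Choose $\delta$ so that $C\sqrt\delta\le\lambda/4$. Young's inequality gives

$$C\|\chi\|\eta^2V_t^{1/2}\le\tfrac\lambda2\eta^2\|\chi\|^2+C'\eta^2V_t,\qquad (C_p+C')\eta^2V_t\le\tfrac\lambda4\eta V_t^2+C_p'\eta^3.$$

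After renaming constants, the preceding bound is at most $-\lambda\eta^2U_t+C_p\eta^3$. By (17) and Young's inequality again, for $p\ge2$,

$$\mathbb E_tU_{t+1}^p\le(1-\lambda\eta^2)U_t^p+C_p\eta^{p+2}\qquad\text{on }\{b_t\in\mathcal K_\delta\}. \tag{20}$$

Now take case (a). Let $\mathcal N$ be the interior of $\mathcal K_{\delta/2}$, let $\tau$ be the first exit time from $\mathcal K_\delta$, and let $p>1/v$. By (20),

$$U_{t\wedge\tau}^p+C_p\sum_{s\ge t}\eta_s^{p+2}$$

is a nonnegative supermartingale. If $\tau<\infty$, then either $U_\tau>\delta$ or the last step jumped from $\mathcal K_\delta$ out of $\mathcal K_{2\delta}$. By (6), such a jump at time $t$ has probability at most $C_p\eta_t^p$. The maximal inequality gives

$$\mathbb P\{\tau<\infty\}\le2^{-p}+C_p\sum_{t\ge0}\eta_t^p.$$

Letting $t_1\to\infty$ and then $p\to\infty$ shows that this probability tends to zero, uniformly in $b_0\in\mathcal N$.

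On $\{\tau=\infty\}$, the sequence $U_t$ converges almost surely. Summing (20) shows that $\sum_t\eta_t^2U_t^p<\infty$ there. Since $\sum_t\eta_t^2=\infty$, the limit is zero. All limit points therefore lie in $W$. □

### D. Proof of Theorem II.3

All matrices are evaluated at $w^\circ$. Use case (b) of Appendix C, fix $t_0$, and let $\tau=\inf\{t\ge t_0:b_t\notin\mathcal K_\delta\}$. Estimates involving $b_t$ are understood on $\{t<\tau\}$.

Since $2v<1$, Lemma A.1 applies to (20). Together with (19), it shows that $d_t=\|b_t-w^\circ\|$ is $O(\sqrt{\eta_t})$ in every $L^p$.

*Step 1: Linearization.* The coefficient of $\eta^2$ in (14), for $\Psi=\Phi$, is a smooth function equal to $F$ on $\Gamma$. Expanding at $w^\circ$ gives, for a fixed matrix $L$,

$$\begin{aligned}\mathbb E_t\Delta r_t&=-\eta KAr_t+O(\eta d_t^2+\eta^2),\\ \mathbb E_t\Delta y_t&=\eta^2\big(-\tfrac14\mathcal HP(y_t-w^\circ)+Lr_t\big)+O(\eta d_t^4+\eta^2d_t^2+\eta^3).\end{aligned} \tag{21}$$

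Let $e^\circ_{t+1}=e(w^\circ,0)$, computed with the draws of round $t+1$. These vectors are i.i.d. and centered, with covariance $\sigma^2A$ and all moments finite. Since $\mathbb P\{Z=c^2\}=0$, dominated convergence gives $e_{t+1}-e_{t+1}^\circ\to0$ in $L^4$. By (11) and (15), with errors measured in $L^2$,

$$\begin{aligned}\Delta r_t-\mathbb E_t\Delta r_t&=-\eta Ke^\circ_{t+1}+o(\eta),\\ \Delta y_t-\mathbb E_t\Delta y_t&=-\eta G[e^\circ_{t+1},K^{-1}r_t]+o(\eta^{3/2}).\end{aligned} \tag{22}$$

Define

$$z_t=\frac{r_t}{\sqrt{\eta_t}},\qquad x_t=\frac{P(y_t-w^\circ)+\eta_tPL(KA)^{-1}r_t}{\sqrt{\eta_t}}.$$

The drift of the second term in the numerator cancels $\eta^2PLr_t$ in (21), up to $O(\eta^3)$ in $L^2$. Its martingale increment is $O(\eta^2)$ in $L^2$. Since $\eta_t/\eta_{t+1}=1+o(\eta_t^2)$, (21) and (22) become

$$\begin{aligned}z_{t+1}&=(I-\eta KA)z_t-\sqrt\eta\,Ke^\circ_{t+1}+\eta\alpha_t+\sqrt\eta\,\beta_{t+1},\\ x_{t+1}&=(I-\tfrac14\eta^2\mathcal H)x_t-\eta G[e^\circ_{t+1},K^{-1}z_t]+\eta^2\alpha'_t+\eta\beta'_{t+1}.\end{aligned} \tag{23}$$

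Here $\alpha_t,\alpha_t'$ are $\mathcal F_t$-measurable, $\beta_{t+1},\beta'_{t+1}$ are martingale differences, and all four tend to zero in $L^2$.

Let $(z_t^\circ,x_t^\circ)$ solve (23) without these four terms, starting from zero. Apply Lemma A.1 first to $z_t-z_t^\circ$ and then to $x_t-x_t^\circ$. Both differences tend to zero in $L^2$ on $\{t<\tau\}$.

*Step 2: The reference system.* We have

$$z_t^\circ=-\sum_{s<t}\sqrt{\eta_s}\,\Theta_{t,s}Ke^\circ_{s+1},\qquad x_t^\circ=-\sum_{s<t}\eta_s\Xi_{t,s}G[e^\circ_{s+1},K^{-1}z_s^\circ], \tag{24}$$

where the deterministic transition matrices satisfy

$$\|\Theta_{t,s}\|\le Ce^{-\lambda\sum_{i=s}^{t-1}\eta_i},\qquad\|\Xi_{t,s}\|\le Ce^{-\lambda\sum_{i=s}^{t-1}\eta_i^2}.$$

We check the conditions of Lemma A.3 for the pair. All weighted sums below are estimated by Lemma A.1.

The first sum in (24) has independent terms and bounded fourth moment. Its covariance tends to the solution $C_z$ of

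$$KAC_z+C_zAK=\sigma^2KAK.$$

The solution is $C_z=\sigma^2K/2$, whatever the value of $A$.

The conditional covariances in the second sum add up to

$$\sum_{s<t}\eta_s^2\,\Xi_{t,s}\mathcal Q(z_s^\circ)\Xi_{t,s}^\top,\qquad\mathcal Q(z)=\operatorname{Cov}G[e^\circ_1,K^{-1}z]. \tag{25}$$

The function $\mathcal Q$ is quadratic, and $\mathbb E\mathcal Q(z_s^\circ)\to Q$. Hence the mean of (25) tends to $\Sigma$.

For $s<l$, the vector $z_l^\circ$ is the image of $z_s^\circ$ under a transition matrix plus an independent centered vector. Covariances between entries of $\mathcal Q(z_s^\circ)$ and $\mathcal Q(z_l^\circ)$ are therefore $O(e^{-\lambda\sum_{i=s}^{l-1}\eta_i})$. Each entry of (25) has variance at most

$$C\sum_{l<t}\eta_l^2\|\Xi_{t,l}\|^2\sum_{s\le l}\eta_s^2e^{-\lambda\sum_{i=s}^{l-1}\eta_i}\le C\sum_{l<t}\eta_l^3\|\Xi_{t,l}\|^2=O(\eta_t).$$

Thus (25) tends to $\Sigma$ in probability.

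The sum of the conditional cross-covariances in (24) has $L^1$ norm at most $C\sum_s\eta_s^{3/2}\|\Theta_{t,s}\|\to0$. The fourth moments of the increments add up to at most

$$C\sum_{s<t}\big(\eta_s^2\|\Theta_{t,s}\|^4+\eta_s^4\|\Xi_{t,s}\|^4\big)\to0.$$

By Lemma A.3, $(z_t^\circ,x_t^\circ)$ converges in distribution to $N(0,\operatorname{diag}(\sigma^2K/2,\Sigma))$.

*Step 3: Conditioning.* Restart the reference system from zero at a fixed time $s$. The new process is independent of $\mathcal F_s$, and by Lemma A.1 it differs from the old one by $o(1)$ in $L^2$. The same limit law therefore holds conditionally on any event of positive probability in $\mathcal F_s$. By approximation, it holds conditionally on any such event in $\sigma(\bigcup_s\mathcal F_s)$, in particular on $\{b_t\to w^\circ\}$.

This event is covered by the events $\{\tau=\infty\}$ as $t_0$ increases. On each of them, (10) and $(I-P)(y_t-w^\circ)=O(d_t^2)$ give

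$$(b_t-w^\circ)/\sqrt{\eta_t}=x_t^\circ+J^\top K^{-1}z_t^\circ+o(1)\quad\text{in probability}.$$

The stated covariance follows from $J^\top K^{-1}J=I-P$.

Finally, $\Sigma=0$ if and only if $Q=0$. Since $A\otimes K^{-1}\succ0$, this is equivalent to $G=0$, and by (5) to $\Omega=0$. □

### E. Proof of Proposition III.1

On the zero set of $r$,

$$K(s)=\begin{pmatrix}4&0\\0&2\end{pmatrix}+\frac s8\begin{pmatrix}-4&10\\10&5\end{pmatrix}\succ0.$$

Thus $\Gamma$ is the whole zero set. It consists of two closed curves, and $\operatorname{grad}s$ vanishes exactly where $s\in\{0,4/5\}$. The regularizer depends only on $s$, and by (3),

$$R_c'(s)=\frac{\sigma^2}8(-4A_{11}+20A_{12}+5A_{22}). \tag{26}$$

For $c=0$ this is $\sigma^2/8>0$. For $c>0$, $R_c$ is strictly convex in $s$ by Proposition II.2.

Let $\lambda_1>\lambda_2$ be the eigenvalues of $K$. By sign symmetry, $A$ is diagonal in the same basis, with entries $a_1,a_2$. Use polar coordinates in this basis and the identity $\mathbb E[\|\xi\|^2\mathbf 1\{\|\xi\|^2>x\}]=(2+x)e^{-x/2}$. They show that $a_1/(a_1+a_2)$ is the mean of $\cos^2\theta$ under the density proportional to

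$$(2+c^2u)e^{-c^2u/2},\qquad u=\frac1{\sigma^2(\lambda_1\cos^2\theta+\lambda_2\sin^2\theta)}.$$

The derivative of this mean in $c^2$ is the covariance of $\cos^2\theta$ with $u/(2+c^2u)-u/2$. For $c>0$, the latter is strictly decreasing in $u$, hence strictly increasing in $\cos^2\theta$. The covariance is therefore positive. As $c\to\infty$, the density concentrates where $\cos^2\theta=1$. So $a_1/(a_1+a_2)$ increases strictly from $1/2$ to $1$.

At $s=0$, (26) has the sign of $5a_2-4a_1$. It changes from positive to negative at the unique $c^*$ for which $a_1/(a_1+a_2)=5/9$.

At $s=4/5$, the traceless part of $K$ is

$$K_0=\begin{pmatrix}11/20&1\\1&-11/20\end{pmatrix}.$$

Since $a_1\ge a_2$, we have $A=\alpha I+\gamma K_0$ with $\alpha>0$ and $\gamma\ge0$. The bracket in (26) equals $\alpha+\gamma(20-99/20)>0$.

It follows that $R_c$ has a unique minimizer $s_c\in[0,4/5)$, which is zero exactly when $c\le c^*$.

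If $c\le c^*$, take $\phi=s-s_2$, where $s_2<4/5$ exceeds the initial value of $s$. If $c>c^*$, take $\phi=(s-s_1)(s-s_2)$, where $0<s_1<s_2<4/5$ and $(s_1,s_2)$ contains both $s_c$ and the initial value. In each case $\{\phi\le0\}$ is a trapping region that contains $b_0$, and all critical points in it have $s=s_c$. Theorems II.1 and II.2 complete the proof. □

### F. Useful Lemmas

The following facts are standard. The first is a form of Chung's lemma.

**Lemma A.1:** Let $\gamma_t=\eta_t$, or let $\gamma_t=\eta_t^2$ with $v<1/2$. Let $\mathcal A$ be diagonalizable with positive eigenvalues.

1. Suppose that $a_t\ge0$ and $a_{t+1}\le(1-\lambda\gamma_t)a_t+\gamma_t\varepsilon_t$ for large $t$. If $\varepsilon_t\to0$, then $a_t\to0$. If $\varepsilon_t=O(\eta_t^p)$ with $p\ge0$, then $a_t=O(\eta_t^p)$.
2. Suppose that $\tau$ is a stopping time and $d_{t+1}=(I-\gamma_t\mathcal A)d_t+\gamma_t\alpha_t+\sqrt{\gamma_t}\beta_{t+1}$ on $\{t<\tau\}$, with a square-integrable adapted start. Suppose that $\alpha_t$ is adapted, $\beta_{t+1}$ is a martingale difference, and both tend to zero in $L^2$ on $\{t<\tau\}$. Then so does $d_t$.
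3. If $C_{t+1}=(I-\gamma_t\mathcal A)C_t(I-\gamma_t\mathcal A)^\top+\gamma_tQ_t$ and $Q_t\to Q_\infty$, then $C_t$ tends to the solution of $\mathcal AC+C\mathcal A^\top=Q_\infty$.

*Proof:* Since $\sum_t\gamma_t=\infty$, the inequality in 1) gives $\limsup a_t\le\limsup|\varepsilon_t|/\lambda$. The rate follows by applying this to $a_t/\eta_t^p$, because $\eta_t/\eta_{t+1}=1+o(\gamma_t)$. For 2), use a norm in which an eigenbasis of $\mathcal A$ is orthonormal. Then $a_t=\mathbb E[\|d_t\|^2\mathbf 1\{t<\tau\}]$ satisfies 1) with $\varepsilon_t\to0$. In 3), $C_t$ is bounded by 1). Apply 2) to its difference from the stated limit, with the operator $C\mapsto\mathcal AC+C\mathcal A^\top$. □

**Lemma A.2** ([19, Proposition 4.1, Theorem 5.7, Proposition 6.4]): Let $F$ be a smooth, compactly supported vector field on $\mathbb R^m$ with flow $\varphi$. Let $y_{t+1}=y_t+\gamma_tF(y_t)+\varepsilon_t$ be bounded, where $0<\gamma_t\to0$ and $\sum_t\gamma_t=\infty$. Put $\theta_{t,s}=\sum_{i=t}^{s-1}\gamma_i$, and suppose that for every $T$,

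$$\max_{s:\ \theta_{t,s}\le T}\Big\|\sum_{i=t}^{s-1}\varepsilon_i\Big\|\to0.$$

Then $\max_{s:\,\theta_{t,s}\le T}\|y_s-\varphi(\theta_{t,s},y_t)\|\to0$, and the limit set $\mathcal L$ of $y_t$ is compact, connected and invariant. Suppose in addition that a continuous function $R$ strictly decreases along nonconstant trajectories in $\mathcal L$, and that $R(\mathcal L\cap\{F=0\})$ has empty interior. Then $F=0$ and $R$ is constant on $\mathcal L$.

**Lemma A.3** ([20, Theorem 2.11, Corollary 3.1]):

1. For martingale differences $\delta_{i+1}$ and $p\ge1$,
$$\mathbb E\max_s\Big\|\sum_{i<s}\delta_{i+1}\Big\|^{2p}\le C_p\mathbb E\Big(\sum_i\mathbb E_i\|\delta_{i+1}\|^2\Big)^p+C_p\sum_i\mathbb E\|\delta_{i+1}\|^{2p}.$$
2. Let $\delta_{t,i+1}$, $i<t$, be an array of martingale differences for $(\mathcal F_i)$. Suppose that $\sum_i\mathbb E_i[\delta_{t,i+1}\delta_{t,i+1}^\top]$ tends in probability to a constant matrix $C$, and that $\sum_i\mathbb E\|\delta_{t,i+1}\|^4\to0$. Then $\sum_i\delta_{t,i+1}\xrightarrow{d}N(0,C)$.

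## REFERENCES

[1] X. He, X. Yi, Y. Zhao, K. H. Johansson, and V. Gupta, "Asymptotic analysis of federated learning under event-triggered communication," *IEEE Trans. Signal Process.*, 2023, doi: 10.1109/TSP.2023.3295734.

[2] W. Li, Z. Wu, T. Chen, L. Li, and Q. Ling, "Communication-censored distributed stochastic gradient descent," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 33, no. 11, pp. 6831–6843, 2022.

[3] T. Chen, Y. Sun, and W. Yin, "LASG: Lazily aggregated stochastic gradients for communication-efficient distributed learning," arXiv:2002.11360, 2020.

[4] S. Zehtabi, S. Hosseinalipour, and C. G. Brinton, "Resource-constrained decentralized federated learning via personalized event-triggering," arXiv:2211.12640, 2022.

[5] Z. Zhai, X. Yuan, W. Ni, X. Wang, R. Zhang, and G. Y. Li, "Event-triggered gossip for distributed learning," arXiv:2602.19116, 2026.

[6] G. Blanc, N. Gupta, G. Valiant, and P. Valiant, "Implicit regularization for deep neural networks driven by an Ornstein–Uhlenbeck like process," in *Proc. COLT*, 2020.

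[7] A. Damian, T. Ma, and J. D. Lee, "Label noise SGD provably prefers flat global minimizers," in *Proc. NeurIPS*, 2021.

[8] Z. Li, T. Wang, and S. Arora, "What happens after SGD reaches zero loss? A mathematical framework," in *Proc. ICLR*, 2022.

[9] G. S. Katzenberger, "Solutions of a stochastic differential equation forced onto a manifold by a large drift," *Ann. Probab.*, vol. 19, no. 4, pp. 1587–1628, 1991.

[10] X. Gu, K. Lyu, L. Huang, and S. Arora, "Why (and when) does local SGD generalize better than SGD?" in *Proc. ICLR*, 2023.

[11] A. Shalova, A. Schlichting, and M. Peletier, "Singular-limit analysis of gradient descent with noise injection," arXiv:2404.12293, 2024.

[12] X. Li, H. Wen, and K. Lyu, "Adam reduces a unique form of sharpness: Theoretical insights near the minimizer manifold," in *Proc. NeurIPS*, 2025.

[13] S. Dereich and S. Kassing, "Central limit theorems for stochastic gradient descent with averaging for stable manifolds," arXiv:1912.09187, 2019.

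[14] S. Arora, Z. Li, and A. Panigrahi, "Understanding gradient descent on the edge of stability in deep learning," in *Proc. ICML*, 2022.

[15] K. Wen, T. Ma, and Z. Li, "How does sharpness-aware minimization minimize sharpness?" arXiv:2211.05729, 2022.

[16] W. Yan, F. Kuroda, Y. Jin, and Z. Chen, "How much regularization survives averaging? Update masking in federated learning," arXiv:2608.23286, 2026.

[17] N. Marshall, K. L. Xiao, A. Agarwala, and E. Paquette, "To clip or not to clip: The dynamics of SGD with gradient clipping in high-dimensions," arXiv:2406.11733, 2024.

[18] R. T. Rockafellar and S. Uryasev, "Optimization of conditional value-at-risk," *J. Risk*, vol. 2, no. 3, pp. 21–41, 2000.

[19] M. Benaïm, "Dynamics of stochastic approximation algorithms," in *Séminaire de Probabilités XXXIII*, Lecture Notes in Math., vol. 1709. Springer, 1999, pp. 1–68.

[20] P. Hall and C. C. Heyde, *Martingale Limit Theory and Its Application*. Academic Press, 1980.
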